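# Adjoint Sampling as Preconditioned Langevin Dynamics: Convergence, Sharp Rates, and Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Sampling trains a diffusion to sample from an unnormalized density by alternating simulation with least-squares regression. Its rounds do not descend a fixed objective, and the convergence of the resulting fixed-point iteration has been posed as an open problem.

We determine the behavior of the population iteration near its target. We allow every target whose energy has a bounded Hessian and whose log-density relative to the Gaussian reference is Lipschitz, with no convexity or smallness condition. The main identity is that the linearized iteration is a step of Langevin dynamics, preconditioned by an integral of proximal-sampler kernels. The resulting operator has a real, positive spectrum, whose endpoints give the exact stability threshold and the local convergence rate.

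A damping factor of order $1/\log\beta$, where $\beta$ bounds the Hessian, always gives linear convergence from a dimension-free neighborhood. With annealing, it gives convergence from the zero drift. Without damping, the target is unstable whenever some direction has at most one fifth of the reference variance. For log-concave targets and a sufficiently wide reference, the number of rounds per digit of accuracy is logarithmic in $\beta$. For multimodal targets it is proportional to the Poincaré constant, up to curvature and logarithmic factors, so it can be exponentially large for every damping factor. Momentum reduces this dependence to a square root.

## 1 Introduction

Diffusion processes are increasingly used to sample from densities $\pi\propto e^{-U}$ that are specified by an energy and not by data. Early methods minimized a divergence between path measures, which requires fresh trajectories for each gradient step [16, 18]. Adjoint Matching [5] replaced this objective by a regression problem. Adjoint Sampling [8] then removed the need to store trajectories. It draws endpoints from the current model, noises them with a Brownian bridge, and regresses the drift onto a gradient evaluated at the endpoint. The same design underlies several later samplers [3, 13].

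The regression data depend on the model being trained, so the method is a fixed-point iteration. Havens et al. [8] show that the optimal drift is a fixed point, and interpret one round as a projection followed by an Adjoint Matching step. Domingo-Enrich et al. [6] study the bias and variance of the loss. Li et al. [12] identify the update as an approximate Newton step and show that it vanishes only at the target among drifts obtained by exact bridge matching. Their convergence theorems concern the exact Newton step, which needs log-density or adjoint computations. Blessing et al. [3] place Adjoint Sampling in a family of fixed-point iterations, introduce damping to stabilize them, and state convergence guarantees as an open problem.

These works leave three questions unanswered. Does the target attract the iteration? How much damping is needed? Does learning a diffusion avoid the slow exchange of mass between modes that limits Langevin dynamics?

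We answer all three for Adjoint Sampling. Write the current terminal density as $(1+g_k)\pi$, and let $\eta$ be the damping factor. To first order, one round acts as

$$
g_{k+1}=g_k-\eta\,SLg_k,\qquad S=\int_0^\infty K_h\,\frac{dh}{1+h}.
$$

Here $L$ is the Langevin generator of $\pi$, and $K_h$ is the transition operator of the proximal sampler [10] with step size $h$. Both $S$ and $L$ are positive and self-adjoint, although they need not commute. Our contributions are as follows.

1. **An exact linearization.** We prove this factorization and show that the nonlinear remainder is negligible in the norm given by path-space relative entropy, uniformly in the dimension (Section 4).

2. **Dimension-free spectral bounds.** We bound both endpoints of the spectrum from above and below. The upper endpoint grows only logarithmically with the stiffness of the energy. The lower endpoint is governed by the Langevin spectral gap (Section 5).

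3. **Convergence and instability.** We obtain the stability threshold and a local rate for constant damping, with a matching lower bound. We also prove convergence from the zero drift under annealing (Sections 6.1 and 6.2).

4. **Metastability and acceleration.** On a mixture of two Gaussians, every damping factor gives an exponentially slow local rate. Momentum gives a quadratic speedup without any convexity assumption (Sections 6.3 and 7).

Our results concern exact regression. We make no claim about arbitrary initializations without annealing, apart from Remark 1, or about the variants in [3, 13] that start from a random initial state.

## 2 Preliminaries

### 2.1 Langevin Generators

Let $\nu\propto e^{-V}$ be a probability measure on $\mathbb R^d$ with sub-Gaussian tails, where $V\in C^2$ has a bounded Hessian. We use the following facts from [2].

The operator $L_\nu=-\Delta+\nabla V\cdot\nabla$ is nonnegative and essentially self-adjoint on $C_c^\infty\subset L^2(\nu)$. Its domain contains every smooth $g$ with bounded first and second derivatives. For such $g$, Bochner's formula states that

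$$
\int (L_\nu g)^2\,d\nu=\int\big(\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2V\,\nabla g\big)\,d\nu .
$$

If $\frac14|\nabla V|^2-\frac12\Delta V\to\infty$ at infinity, then $L_\nu$ has compact resolvent. If $\nabla^2V\succeq aI$ with $a>0$, then its spectral gap is at least $a$, and in particular $\operatorname{Cov}(\nu)\preceq I/a$.

### 2.2 Gaussian Inequalities

Let $\gamma=\mathcal N(0,I)$, and let $Z$ denote a standard Gaussian vector independent of everything else. If $\psi$ is $M$-Lipschitz, Gaussian concentration gives

$$
\mathbb E e^{a(\psi(Z)-\mathbb E\psi(Z))}\le e^{a^2M^2/2},\qquad a\in\mathbb R .
$$

If $Z_1,Z_2\sim\gamma$ are jointly Gaussian with cross-covariance $aI$, where $a\in[0,1]$, Nelson's inequality [14] gives

$$
\mathbb E\,|f_1(Z_1)f_2(Z_2)|\le\|f_1\|_{L^{1+a}(\gamma)}\|f_2\|_{L^{1+a}(\gamma)} .
$$

## 3 Problem Formulation

### 3.1 The Target and the Iteration

A time change and a rescaling reduce any scalar noise schedule to standard Brownian motion on $[0,1]$. The reference law is then $\gamma$. Set $r=\log(d\pi/d\gamma)$, so that $\nabla r(x)=x-\nabla U(x)$.

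**Assumption.** The energy $U$ is $C^2$, and for some $M>0$, $\kappa\ge0$ and $\beta\ge1$,

$$
|\nabla r|\le M,\qquad -\kappa I\preceq\nabla^2U\preceq\beta I .
$$

This assumption is in force throughout. It covers all mixtures of unit-covariance Gaussians with bounded means. Any $C^2$ energy satisfies it after a modification outside an arbitrarily large ball. The letter $c$ denotes positive constants that depend only on $(M,\kappa,\beta)$.

Let $\mathcal U$ be the set of Borel drifts with $|u_t(x)|\le2M$. For $u\in\mathcal U$, let $\rho^u$ be the law at time $1$ of the weak solution of

$$
dX_t=u_t(X_t)\,dt+dW_t,\qquad X_0=0 .
$$

The population minimizer of the Adjoint Sampling loss [8] is

$$
F(u)_t(x)=\mathbb E\Big[\nabla r(Y)\ \Big|\ tY+\sqrt{t(1-t)}\,Z=x\Big],\qquad Y\sim\rho^u .
$$

We study the damped iteration [3]

$$
u_{k+1}=(1-\eta)u_k+\eta F(u_k),\qquad \eta\in(0,1], \tag{1}
$$

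and write $\rho_k=\rho^{u_k}$. The choice $\eta=1$ is the undamped method. Since $|F(u)|\le M$, the iteration preserves $\mathcal U$.

### 3.2 The Optimal Drift and Its Posterior

Define

$$
\psi_t(x)=\log\mathbb E\,e^{r(x+\sqrt{1-t}\,Z)},\qquad
P_tg(x)=e^{-\psi_t(x)}\,\mathbb E\big[(ge^r)(x+\sqrt{1-t}\,Z)\big]. \tag{2}
$$

The optimal drift is the Föllmer drift $u_t^\star=\nabla\psi_t=P_t\nabla r$ [7, 11]. Its path law has density $e^{r(X_1)}$ with respect to Wiener measure. From now on, $X$ denotes this process and $W$ its driving Brownian motion.

Thus $X_1\sim\pi$, the path given $X_1$ is a Brownian bridge, and $P_tg(X_t)=\mathbb E[g(X_1)\mid X_t]$. The law of $X_t$ is $\pi_t=e^{\psi_t}\mathcal N(0,tI)$. Let

$$
C_tg=P_t(g\nabla r)-P_tg\,P_t\nabla r
$$

be the posterior covariance of $g$ and $\nabla r$. By Bayes' rule,

$$
F(u)_t-u_t^\star=\frac{C_tf}{P_tf},\qquad f=\frac{d\rho^u}{d\pi}. \tag{3}
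$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and add a subscript $t$ for $L^2(\pi_t)$. Drift errors are measured in the Hilbert space $\mathcal H$ with norm

$$
\|e\|_{\mathcal H}^2=\int_0^1\|e_t\|_t^2\,dt .
$$

Let $L_0^2$ be the mean-zero subspace of $L^2(\pi)$. Put $L=L_\pi$ and $\mathcal E(g)=\|\nabla g\|^2$. The set $\mathcal D=\{g-\pi(g):g\in C_c^\infty\}$ is a core for $L$ on $L_0^2$. We denote the spectral gap of $L$ by $\lambda$, so that $1/\lambda$ is the Poincaré constant of $\pi$.

## 4 Linearization of Adjoint Sampling

Section 4.1 relates perturbations of the drift to perturbations of the terminal density, and differentiates $F$. Section 4.2 factors the derivative through the Langevin generator.

### 4.1 The Derivative at the Target

For $g\in\mathcal D$, let $(\Gamma g)_t=\nabla P_tg$ and $(Cg)_t=C_tg$. The map $\Gamma$ is the integrand in the martingale representation of $g(X_1)$. It is the drift form of what [12] calls the canonical lift. Dimension-free gap bounds like the one in the next lemma go back to [1].

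**Lemma 1.** The following statements hold.

1. For $g\in\mathcal D$, we have $\nabla P_tg=P_t\nabla g+C_tg$.
2. The map $\Gamma$ extends to an isometry $L_0^2\to\mathcal H$, and
$$
\|P_tg\|_t^2=\int_0^t\|(\Gamma g)_s\|_s^2\,ds,\qquad
(\Gamma^*e)(X_1)=\mathbb E\Big[\int_0^1e_t(X_t)\cdot dW_t\ \Big|\ X_1\Big]. \tag{4}
$$
3. We have $\lambda\ge\frac12e^{-2M^2}$ and $\|C_tg\|_t^2\le\min\{M^2,\,c(1-t)\}\,\|g\|^2$.

*Proof.* The first identity follows by differentiating (2). It holds for every bounded $C^1$ function with bounded gradient. Applying it also to $\partial_ig$, $\partial_ir$ and $g\,\partial_ir$ shows that $P_tg$ and $\psi_t$ have uniformly bounded first and second spatial derivatives.

The martingale $P_tg(X_t)$ starts at zero. By Itô's formula, it equals $\int_0^t\nabla P_sg(X_s)\cdot dW_s$. The second statement follows from the Itô isometry and density.

For the third, put

$$
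a(t)=\mathbb E\operatorname{Var}(g(X_1)\mid X_t)=\int_t^1\|\nabla P_sg\|_s^2\,ds .
$$

The conditional Cauchy–Schwarz inequality gives $\|C_tg\|_t^2\le M^2a(t)\le M^2\|g\|^2$. By the first statement,

$$
a(t)\le2\mathcal E(g)+2M^2\int_t^1a(s)\,ds .
$$

Grönwall's inequality yields $\|g\|^2=a(0)\le2e^{2M^2}\mathcal E(g)$.

Given $X_t=x$, the law of $(X_1-x)/\sqrt{1-t}$ also has an $M$-Lipschitz log-density relative to $\gamma$, with bounded Hessian. The posterior therefore has Poincaré constant at most $2e^{2M^2}(1-t)$. Since $\nabla r$ is $(1+\kappa+\beta)$-Lipschitz, its posterior covariance matrix is at most $c(1-t)I$. Cauchy–Schwarz gives the remaining bound. ∎

**Proposition 2.** Let $T=C\Gamma^*$. For $u\in\mathcal U$ and $e=u-u^\star$, we have

$$
\|F(u)_t-u_t^\star\|_t^2\le2M^2\,\mathrm{KL}(\pi\|\rho^u)\le M^2\|e\|_{\mathcal H}^2,\qquad t\in(0,1). \tag{5}
$$

Moreover, there is a nondecreasing function $\omega$, depending only on $M$, such that $\omega(0+)=0$ and

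$$
\|F(u)-u^\star-Te\|_{\mathcal H}\le\omega(\|e\|_{\mathcal H})\,\|e\|_{\mathcal H}. \tag{6}
$$

The proof is given in Appendix A. The difficulty in (6) is that an error with small norm can be of order one on a rare event, where a Taylor expansion fails. Hypercontractivity of $P_t$ shows that such events have a negligible effect on the next drift.

**Remark 1.** If $M<1$, then (5) already shows that $u^\star$ is the only fixed point in $\mathcal U$, and that (1) converges from every initialization. The rest of the paper allows arbitrary $M$.

### 4.2 Factorization through the Langevin Generator

Use the noise level $h=(1-t)/t$, so that $(X_1,X_t)$ has the law of $(X_1,\,t(X_1+\sqrt h\,Z))$. The operator $K_h=P_t^*P_t$ corresponds to adding Gaussian noise of variance $h$ and then sampling from the posterior. The estimate $\|K_h\|\le(1+h\lambda)^{-1}$ on $L_0^2$ is known [4]. We need an operator inequality, together with a second-order refinement.

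**Lemma 3.** For every $h>0$, we have $K_h\preceq(I+hL)^{-1}$. For $h\le1/\beta$, we also have

$$
K_h\preceq\Big(I+\frac h2L+\frac{h^2}2L^2\Big)^{-1}.
$$

*Proof.* Let $G\in C_c^\infty$ and $g=P_t^*G$. Then $g(y)=\mathbb E\,G(t(y+\sqrt h\,Z))$ is a Schwartz function. Bessel's inequality for the Hermite polynomials in $Z$ of degree at most two gives

$$
\mathbb E\,G(t(y+\sqrt h\,Z))^2\ge g(y)^2+h|\nabla g(y)|^2+\frac{h^2}2\|\nabla^2g(y)\|_F^2 .
$$

Integrate against $\pi$. Dropping the last term gives $\|G\|_t\ge\|w(L)^{1/2}g\|$ with $w(s)=1+hs$.

By Bochner's formula, $\int\|\nabla^2g\|_F^2\,d\pi\ge\|Lg\|^2-\beta\mathcal E(g)$. For $h\le1/\beta$, the same inequality therefore holds with $w(s)=1+hs/2+h^2s^2/2$. In either case, for every $\phi\in L^2(\pi)$,

$$
\langle P_t\phi,G\rangle_t=\langle\phi,g\rangle\le\|w(L)^{-1/2}\phi\|\,\|G\|_t .
$$

Taking the supremum over $G$ proves $K_h\preceq w(L)^{-1}$. ∎

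From now on, operators on functions are restricted to $L_0^2$. Define

$$
S=\int_0^1P_t^*P_t\,\frac{dt}t=\int_0^\infty K_h\,\frac{dh}{1+h},
\qquad
\ell(s)=\int_0^\infty\frac{s\,dh}{(1+h)(1+hs)}=\frac{s\log s}{s-1}.
$$

The function $\ell$ is increasing, and $\ell(1)=1$. Lemma 3 gives

$$
0\preceq S\preceq\ell(L)L^{-1}. \tag{7}
$$

In particular, $S$ is bounded.

**Theorem 4.** The bounded operator $A=I-\Gamma^*C$ equals $SL$ on the domain of $L$.

*Proof.* Let $\phi,g\in\mathcal D$. Since $\Gamma^*\Gamma=I$, Lemma 1 gives

$$
\langle\phi,Ag\rangle=\int_0^1\langle\nabla P_t\phi,P_t\nabla g\rangle_t\,dt
=\int_0^1\mathbb E\big[\nabla P_t\phi(X_t)\cdot\nabla g(X_1)\big]\,dt .
$$

Write $X_t=tX_1+\sqrt{t(1-t)}\,Z$, and integrate by parts in $X_1$ with $Z$ fixed. The integrand becomes

$$
\frac1t\,\mathbb E\big[P_t\phi(X_t)\,Lg(X_1)\big]=\frac1t\langle P_t\phi,P_tLg\rangle_t .
$$

Hence $\langle\phi,Ag\rangle=\langle\phi,SLg\rangle$. The claim follows because $A$ and $S$ are bounded and $\mathcal D$ is a core. ∎

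The derivative of (1) at $u^\star$ is $B=(1-\eta)I+\eta T$. It satisfies $\Gamma^*B=(I-\eta A)\Gamma^*$. Thus the first-order density error $g_k=\Gamma^*e_k$ follows the recursion stated in the introduction. For comparison, the density error of Langevin dynamics solves $\partial_sg=-Lg$.

## 5 Spectral Analysis

Section 5.1 bounds the Rayleigh quotient associated with $SL$. Section 5.2 transfers these bounds to the derivative on the space of drifts.

### 5.1 Bounds on the Rayleigh Quotient

For nonzero $\phi\in L_0^2$, define

$$
\mathcal Q(\phi)=\frac{\langle\phi,S\phi\rangle}{\langle\phi,L^{-1}\phi\rangle},\qquad
\mu_-=\min\{1,\inf\mathcal Q\},\qquad
\mu_+=\max\{1,\sup\mathcal Q\}.
$$

Let $v$ be the smallest eigenvalue of $\operatorname{Cov}(\pi)$, and let $D$ be its trace.

**Theorem 5.** We have

$$
\frac{\lambda}{2\lambda+12(1+\kappa)}\le\mu_-\le\ell(\lambda),
\qquad
\ell(1/v)\le\mu_+\le2+\log(1+\beta). \tag{8}
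$$

Furthermore, for every nonconstant Lipschitz function $\chi:\mathbb R^d\to[-1,1]$,

$$
\mu_-\le\frac{D\,\mathcal E(\chi)}{\operatorname{Var}_\pi(\chi)^2}\,\big(1+\log(1+1/D)\big). \tag{9}
$$

*Proof.* The lower bound on $\mu_-$ is proved in Appendix B. Its upper bound in (8) follows by applying (7) to an eigenfunction of $L$ with eigenvalue $\lambda$.

For the upper bound on $\mu_+$, split the integral defining $S$ at $h=1/\beta$. Lemma 3 gives $S\preceq\Theta(L)$ for a function $\Theta$ satisfying

$$
s\,\Theta(s)\le\int_0^\infty\frac{da}{1+a/2+a^2/2}+\int_{1/\beta}^\infty\frac{dh}{h(1+h)}
=\frac{4\arctan\sqrt7}{\sqrt7}+\log(1+\beta).
$$

The first term on the right is less than $2$.

For the lower bound on $\mu_+$, let $\xi$ be a unit direction of variance $v$, and take $\phi=L(\xi\cdot x)=\xi\cdot\nabla U$. Integration by parts gives $\langle\phi,L^{-1}\phi\rangle=\langle\phi,\xi\cdot x\rangle=1$. Therefore

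$$
\|P_t\phi\|_t^2\ge\frac{\operatorname{Cov}(\phi(X_1),\xi\cdot X_t)^2}{\operatorname{Var}(\xi\cdot X_t)}=\frac1{v+h}.
$$

Integrating against $dh/(1+h)$ gives $\mathcal Q(\phi)\ge\ell(1/v)$.

Finally, take $\phi=\chi-\pi(\chi)$. By Pinsker's inequality, $\|P_t\phi\|_t^2$ is at most twice the mutual information between $X_1$ and $X_1+\sqrt h\,Z$. This information is at most $D/(2h)$. Since also $\|P_t\phi\|_t\le1$,

$$
\langle\phi,S\phi\rangle\le\int_0^\infty\frac{\min\{1,D/h\}}{1+h}\,dh\le D\big(1+\log(1+1/D)\big).
$$

Cauchy–Schwarz gives $\|\phi\|^4\le\langle\phi,L^{-1}\phi\rangle\,\mathcal E(\phi)$, and (9) follows. ∎

### 5.2 Spectrum and Powers of the Derivative

Define the local rate

$$
q_\eta=\max\{1-\eta\mu_-,\ \eta\mu_+-1\}.
$$

Then $q_\eta\ge1-\eta$, and $q_\eta<1$ exactly when $\eta<2/\mu_+$. The operator $B$ need not be normal, so its powers require a separate estimate.

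**Proposition 6.** The spectrum of $I-T$ lies in $[\mu_-,\mu_+]$, contains both endpoints, and can accumulate only at $1$. For every $\theta>q_\eta$ and $k\ge0$,

$$
\|B^k\|\le c\,\Big(1+\frac1{\theta-q_\eta}\Big)^2\theta^k. \tag{10}
$$

*Proof.* Equip $L_0^2$ with the weaker inner product $\langle\phi,\phi'\rangle_-=\langle\phi,L^{-1}\phi'\rangle$. Theorem 4 gives $AL^{-1}=S$, and hence $L^{-1}A^*=S$. Thus $A^*$ is symmetric for this inner product, with Rayleigh quotient $\mathcal Q$.

We first show that $R=\Gamma^*C=I-A$ is smoothing. By (4) and Fubini's theorem,

$$
\int_0^1(1-t)\|(\Gamma\phi)_t\|_t^2\,dt=\int_0^1\|P_t\phi\|_t^2\,dt\le\langle\phi,S\phi\rangle\le\mu_+\|\phi\|_-^2 .
$$

Combining this with $\|C_tg\|_t^2\le c(1-t)\|g\|^2$ gives $|\langle Cg,\Gamma\phi\rangle_{\mathcal H}|\le c\|g\|\|\phi\|_-$. That is,

$$
\|R^*\phi\|\le c\|\phi\|_- . \tag{11}
$$

Since $L$ has compact resolvent, (11) shows that $R^*$ is compact on $L_0^2$. By symmetry, its eigenvalues are real and belong to $[1-\mu_+,1-\mu_-]$. The operators $T=C\Gamma^*$ and $R=\Gamma^*C$ have the same nonzero spectrum. Also, $T^2=CR\Gamma^*$ is compact, so zero belongs to the spectrum of $T$.

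By (11), $R^*$ extends to a compact self-adjoint operator on the completion of $L_0^2$ under $\|\cdot\|_-$, with range in $L_0^2$. Each nonzero number among $1-\mu_\pm$ is an endpoint of its numerical range. It is therefore an eigenvalue, with an eigenvector in $L_0^2$. This proves the claims about the spectrum.

For (10), put $N=I-\eta A$. Symmetry gives $\|N^*\phi\|_-\le q_\eta\|\phi\|_-$. Using (11), the inequality $\|\phi\|_-\le\lambda^{-1/2}\|\phi\|$ and Lemma 1, we obtain $\|N^jR\|\le c\,q_\eta^{\,j}$. Induction gives

$$
\begin{aligned}
N^k&=(1-\eta)^kI+\eta\sum_{j<k}(1-\eta)^{k-1-j}N^jR,\\
B^k&=(1-\eta)^kI+\eta\sum_{j<k}(1-\eta)^{k-1-j}CN^j\Gamma^*.
\end{aligned}
$$

Apply $\sum_{j<k}(1-\eta)^{k-1-j}\theta^j\le\theta^k/(\theta-q_\eta)$ to these two identities in turn. ∎

## 6 Convergence Guarantees

We now return to the nonlinear iteration. Section 6.1 establishes the threshold and the rate. Section 6.2 replaces the warm start by annealing, and Section 6.3 uses the reality of the spectrum to accelerate the method.

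### 6.1 Local Convergence and Sharpness

**Theorem 7.** Consider iteration (1).

1. Suppose that $\eta<2/\mu_+$, and let $q_\eta<\theta<1$. There are $\delta,C_0>0$ such that every $u_0\in\mathcal U$ with $\|u_0-u^\star\|_{\mathcal H}\le\delta$ satisfies
$$
\sqrt{2\,\mathrm{KL}(\pi\|\rho_k)}\le\|u_k-u^\star\|_{\mathcal H}\le C_0\,\theta^k\|u_0-u^\star\|_{\mathcal H},\qquad k\ge0 .
$$
These constants depend only on $(M,\kappa,\beta)$ and a positive lower bound on $\theta-q_\eta$.

2. Suppose that $q_\eta>1-\eta$, which holds whenever $\lambda<1$ or $\eta>2/\mu_+$. Let $0<\theta<q_\eta$. There are $\delta',c_0>0$ and a bounded $e\ne0$ with the following property. For all sufficiently small $\varepsilon>0$, the iterates from $u_0=u^\star+\varepsilon e$ satisfy
$$
\mathrm{KL}(\pi\|\rho_k)\ge c_0\,\varepsilon^2\theta^{2k}
$$
as long as $u_0,\dots,u_k$ remain within distance $\delta'$ of $u^\star$. If $q_\eta<1$, this bound holds for every $k$. If $\eta>2/\mu_+$, then $u^\star$ is unstable.

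*Proof.* Put $e_k=u_k-u^\star$. By Proposition 2,

$$
\|e_{k+1}-Be_k\|_{\mathcal H}\le\omega(\|e_k\|_{\mathcal H})\,\|e_k\|_{\mathcal H}. \tag{12}
$$

For the first statement, let $\theta_1=(q_\eta+\theta)/2$, and define

$$
|e|_*=\sup_{j\ge0}\theta_1^{-j}\|B^je\|_{\mathcal H}.
$$

By (10), we have $\|e\|_{\mathcal H}\le|e|_*\le C_0\|e\|_{\mathcal H}$. By construction, $|Be|_*\le\theta_1|e|_*$. Choose $\delta$ so that $C_0\,\omega(C_0\delta)\le\theta-\theta_1$. Then (12) and induction give $|e_{k+1}|_*\le\theta|e_k|_*$. The bound on relative entropy follows from (5).

For the second statement, Proposition 6 shows that the part of the spectrum of $B$ with modulus $q_\eta$ is nonempty and isolated. Increasing $\theta$ if necessary, we may assume that the rest of the spectrum, which includes $1-\eta$, has modulus less than $\theta$.

The Riesz decomposition gives $B$-invariant closed subspaces with $\mathcal H=\mathcal H'\oplus\mathcal H''$ and $\mathcal H'\ne\{0\}$. By the spectral radius formula, there are equivalent norms on these subspaces and some $\zeta>0$ such that

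$$
|Be'|\ge(\theta+\zeta)|e'|,\qquad |Be''|\le(\theta-\zeta)|e''| .
$$

Set $|e|=\max\{|e'|,|e''|\}$. Choose $\delta'$ so that (12) gives $|e_{k+1}-Be_k|\le\zeta|e_k|$ whenever $\|e_k\|_{\mathcal H}\le\delta'$. If also $|e_k''|\le|e_k'|$, then

$$
|e_{k+1}'|\ge\theta|e_k|\ge|e_{k+1}''| .
$$

Thus the cone $\{|e''|\le|e'|\}$ is preserved, and $|e_{k+1}|\ge\theta|e_k|$ within it. Bounded drifts are dense in $\mathcal H$, so the cone contains a bounded $e\ne0$. For small $\varepsilon$, we have $u^\star+\varepsilon e\in\mathcal U$. Finally,

$$
\eta\,|F(u_k)-u^\star|=|e_{k+1}-(1-\eta)e_k|\ge(\theta-1+\eta)\,\theta^k|e_0| ,
$$

and (5) converts this into the lower bound on relative entropy.

If $q_\eta<1$, the first statement keeps all iterates in the ball for small $\varepsilon$. If $q_\eta>1$, taking $\theta>1$ forces them to leave it. ∎

**Corollary 8.** The damping factor $\eta_\star=1/(2+\log(1+\beta))$ always gives local linear convergence, with

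$$
\frac1{1-q_{\eta_\star}}\le\big(2+\log(1+\beta)\big)\Big(2+\frac{12(1+\kappa)}\lambda\Big).
$$

For every $\eta\in(0,1]$, we have $1-q_\eta\le\ell(\lambda)$. If $v\le1/5$, the target is unstable for the undamped iteration.

*Proof.* By (8), $\eta_\star\mu_+\le1$, so $q_{\eta_\star}=1-\eta_\star\mu_-$. For every $\eta$, we have $1-q_\eta\le\mu_-$. Both rate bounds now follow from (8). If $v\le1/5$, then $\mu_+\ge\ell(5)=\frac54\log5>2$. ∎

### 6.2 Continuation Method

Let $\pi^{(s)}\propto e^{sr}\gamma$ for $s\in[0,1]$. Continuation along this path is used for exact Newton steps in [12]. The uniformity of Theorem 7 makes it available for Adjoint Sampling.

**Theorem 9.** There are integers $n,k_0$, depending only on $(M,\kappa,\beta)$, with the following property. Start from the zero drift and use $\eta=\eta_\star$. Run $k_0$ rounds for each target $\pi^{(1/n)},\dots,\pi^{((n-1)/n)}$, and then iterate with the target $\pi$. The drifts converge to $u^\star$ in $\mathcal H$, and

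$$
\limsup_{k\to\infty}\mathrm{KL}(\pi\|\rho_k)^{1/(2k)}\le q_{\eta_\star}.
$$

*Proof.* Every $\pi^{(s)}$ satisfies the Assumption with the same constants. By Lemma 1 and Corollary 8, their local rates are bounded away from $1$ in terms of $(M,\kappa,\beta)$. Theorem 7 therefore provides common values $\delta$ and $k_0$ such that $k_0$ rounds reduce an error of at most $\delta$ to an error of at most $\delta/2$.

Let $u^{(s)}$ and $\|\cdot\|_{(s)}$ denote the optimal drift and the drift norm for $\pi^{(s)}$. The second derivative of the log-partition function in $s$ is $\operatorname{Var}_{\pi^{(s)}}(r)$, which is at most $2M^2e^{2M^2}$ by Lemma 1. The optimal path laws have the same bridges, so Girsanov's theorem gives

$$
\|u^{(s)}-u^{(s')}\|_{(s')}^2=2\,\mathrm{KL}(\pi^{(s')}\|\pi^{(s)})\le c\,|s-s'|^2 .
$$

By Pinsker's inequality, these path laws are within $c|s-s'|$ in total variation. Every iterate satisfies $|u|\le M$. Changing the measure and then using the triangle inequality gives

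$$
\|u-u^{(s')}\|_{(s')}\le\|u-u^{(s)}\|_{(s)}+c\sqrt{|s-s'|}.
$$

Choose $n$ with $c/\sqrt n\le\delta/2$. Since $u^{(0)}=0$, induction shows that each stage starts within distance $\delta$ of its optimal drift. Theorem 7 gives convergence in the last stage. Applying it again to late iterates, with any $\theta\in(q_{\eta_\star},1)$, gives the stated rate. ∎

The length of this annealing phase is independent of the dimension. We do not claim that it is polynomial in $(M,\kappa,\beta)$.

### 6.3 Acceleration by Momentum

A real positive spectrum is the setting in which Polyak's heavy-ball method [15] accelerates an iteration. Choose $0<a<b$ with $a\le\mu_-$ and $\mu_+\le b$, for example the explicit bounds in (8). Set

$$
q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \alpha=\frac4{(\sqrt a+\sqrt b)^2},
$$

and consider

$$
u_{k+1}=u_k+\alpha\big(F(u_k)-u_k\big)+q^2(u_k-u_{k-1}),\qquad u_{-1}=u_0 . \tag{13}
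$$

Each round still uses one regression.

**Theorem 10.** For every $\theta\in(q,1)$, there are $\delta,C_0>0$, possibly depending on the target, such that (13) satisfies

$$
\|u_k-u^\star\|_{\mathcal H}\le C_0\,\theta^k\|u_0-u^\star\|_{\mathcal H}
$$

whenever $u_0\in\mathcal U$ and $\|u_0-u^\star\|_{\mathcal H}\le\delta$. Moreover, $1/(1-q)\le\sqrt{b/a}$.

*Proof.* For $\mu\in[a,b]$, we have $|1+q^2-\alpha\mu|\le2q$. Hence both roots of

$$
z^2-(1+q^2-\alpha\mu)z+q^2 \tag{14}
$$

have modulus $q$.

At each point $(t,x)$, recursion (13) is a linear recursion with forcing term $\alpha F(u_k)_t(x)$, which is bounded by $\alpha M$. Its characteristic polynomial is (14) with $\mu=1\in[a,b]$. All iterates are therefore bounded by some $M'=M'(M,a,b)\ge M$. Proposition 2 applies with $M'$ in place of $M$.

The pair $(e_k,e_{k-1})\in\mathcal H^2$ thus evolves by the operator

$$
\begin{pmatrix}(1+q^2)I-\alpha(I-T)&-q^2I\\ I&0\end{pmatrix},
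$$

up to a remainder of size $o(\|e_k\|_{\mathcal H})$. The entries commute. The spectrum of this operator therefore consists of roots of (14) with $\mu$ in the spectrum of $I-T$. By Proposition 6, its spectral radius is $q$. The renorming argument in the first part of Theorem 7 proves convergence. Finally, $1-q=2\sqrt a/(\sqrt a+\sqrt b)\ge\sqrt{a/b}$. ∎

## 7 Stiffness and Multimodality

The preconditioner $S$ acts very differently on the two usual obstacles to Langevin sampling. We illustrate this in one dimension.

### 7.1 Stiff Log-Concave Targets

Suppose that $\pi$ is log-concave and that the reference variance is at least its Poincaré constant. In our normalization, this means $\kappa=0$ and $\lambda\ge1$. Corollary 8 gives, in every dimension,

$$
\frac1{1-q_{\eta_\star}}\le14\big(2+\log(1+\beta)\big).
$$

The logarithm is necessary. Take $U(x)=x^2/2+\sqrt{1+m^2x^2}$, for which $\beta=1+m^2$ and $v=\Theta(m^{-2})$. Theorem 5 gives

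$$
\mu_+=2\log m+O(1),\qquad \frac1{14}\le\mu_-\le1 .
$$

The stability threshold is thus asymptotic to $1/\log m$. The best constant damping needs $\Theta(\log m)$ rounds per digit of accuracy.

### 7.2 Separated Modes

Take $\pi=\frac12\mathcal N(-m,1)+\frac12\mathcal N(m,1)$ with $m\ge2$. The Assumption holds with $M=m$, $\kappa=m^2$ and $\beta=1$. Let $\chi$ be the projection onto $[-1,1]$. Then

$$
D=1+m^2,\qquad \mathcal E(\chi)\le e^{-(m-1)^2/2},\qquad \operatorname{Var}_\pi(\chi)\ge1-\mathcal E(\chi).
$$

By (9), every $\eta\in(0,1]$ satisfies

$$
1-q_\eta\le\mu_-\le e^{-m^2/2+O(m)} .
$$

By Theorem 7, there are initializations arbitrarily close to the optimal drift from which each further digit asymptotically costs at least $e^{m^2/2-O(m)}$ rounds, for every stable damping factor $\eta<2/\mu_+$.

Score-based objectives are known to be insensitive to mixture weights [17]. Here the effect persists with infinitely many samples, an unrestricted model and exact regression. Since $\mu_+\le3$, Theorem 10 with $a=\mu_-$ and $b=3$ reduces the cost per digit from order $1/\mu_-$ to order $1/\sqrt{\mu_-}$.

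## 8 Conclusion

Near its target, Adjoint Sampling is Langevin dynamics with a positive preconditioner. This identity shows that suitable constant damping always makes the target attracting, and it determines the stability threshold and the local rate. Annealing extends the convergence guarantee to the zero initialization. The preconditioner reduces the cost of stiffness to a logarithm but retains the cost of energy barriers, which momentum reduces to its square root. Polynomial bounds on the annealing phase, unbounded regression targets and samplers with a random initial state are not covered by our analysis.

## Appendix A. Proof of Proposition 2

Write $\varepsilon=\|e\|_{\mathcal H}$ and $f=d\rho^u/d\pi$. We have $|e|\le3M$, and hence $\varepsilon\le3M$.

**Step 1: the entropy bound.** Girsanov's theorem and data processing give $\mathrm{KL}(\pi\|\rho^u)\le\varepsilon^2/2$.

Apply the same bridge kernel to $\pi$ and $\rho^u$. By the chain rule, the relative entropy between the two posteriors, averaged over $\pi_t$, is at most $\mathrm{KL}(\pi\|\rho^u)$. The two posterior means of $\nabla r$ differ by at most $2M$ times their total variation distance. Pinsker's inequality now proves (5).

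Let $E_t=F(u)_t-u_t^\star-C_t\Gamma^*e$. By (5) and Lemma 1,

$$
\|E_t\|_t\le2M\varepsilon,\qquad t\in(0,1). \tag{15}
$$

Fix $\tau\in(0,1/2)$. We improve (15) for $t\le1-\tau$. Below, $c_\tau$ denotes constants depending only on $\tau$ and $M$.

**Step 2: hypercontractivity of the posterior.** Let $s=1+\sqrt{1-\tau}$ and $p'=(s+2)/2$. The conjugate exponent $p$ of $p'$ lies in $(2,4)$. We claim that

$$
\|P_tg\|_{L^p(\pi_t)}\le c_\tau\|g\|_{L^{p'}(\pi)},\qquad 0<t\le1-\tau. \tag{16}
$$

Let $\bar W$ be a standard Brownian motion and $\gamma_t=\mathcal N(0,tI)$. The vectors $\bar W_t/\sqrt t$ and $\bar W_1$ have correlation $\sqrt t\le s-1$. For nonnegative $G$ and $g$, Nelson's inequality gives

$$
\langle G,P_tg\rangle_t=\mathbb E\big[G(\bar W_t)\,(ge^r)(\bar W_1)\big]\le\|G\|_{L^s(\gamma_t)}\|ge^r\|_{L^s(\gamma)} .
$$

With $1/b=1/s-1/p'$, Hölder's inequality bounds the right side by

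$$
\|G\|_{L^{p'}(\pi_t)}\,\|g\|_{L^{p'}(\pi)}\,\|e^{-\psi_t/p'}\|_{L^b(\gamma_t)}\,\|e^{r/p}\|_{L^b(\gamma)} .
$$

The functions $\psi_t$ and $r$ are $M$-Lipschitz, and their exponentials integrate to one under $\gamma_t$ and $\gamma$, respectively. Jensen's inequality and Gaussian concentration place their means in $[-M^2/2,0]$. Concentration then bounds the last two factors by $c_\tau$. Duality proves (16).

**Step 3: expansion of the terminal density.** Let $\Lambda_t$ be the stochastic exponential of $\int_0^te_s(X_s)\cdot dW_s$. By Girsanov's theorem, $f(X_1)=\mathbb E[\Lambda_1\mid X_1]$. By (4), the function $w=f-1-\Gamma^*e$ satisfies

$$
w(X_1)=\mathbb E\Big[\int_0^1(\Lambda_t-1)\,e_t(X_t)\cdot dW_t\ \Big|\ X_1\Big].
$$

Put $Q=\big(\int_0^1|e_t(X_t)|^2dt\big)^{1/2}$, so that $Q\le3M$ and $\mathbb EQ^2=\varepsilon^2$. Since $Q$ is bounded, Doob's inequality bounds each moment of $\sup_t\Lambda_t$ in terms of its order and $M$.

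Define $a>2$ by $1/a=1/p'-1/2$. The Burkholder–Davis–Gundy and Hölder inequalities give

$$
\Big\|\sup_t|\Lambda_t-1|\Big\|_{L^a}\le c_\tau\Big\|\sup_t\Lambda_t\Big\|_{L^{2a}}\|Q\|_{L^{2a}}\le c_\tau\,\varepsilon^{1/a}.
$$

A second application of the same inequalities yields

$$
\|w\|_{L^{p'}(\pi)}\le c_\tau\Big\|\sup_t|\Lambda_t-1|\Big\|_{L^a}\|Q\|_{L^2}\le c_\tau\,\varepsilon^{1+1/a}. \tag{17}
$$

Since $\|\Gamma^*e\|\le\varepsilon$, it follows that $\|f-1\|_{L^{p'}(\pi)}\le c_\tau\varepsilon$.

**Step 4: expansion of the regression.** Let $\hat e_t=F(u)_t-u_t^\star$ and $\Delta_t=P_t|f-1|$. Equation (3) can be written as

$$
\hat e_t=C_t(f-1)-\hat e_t\,P_t(f-1).
$$

We have $|\hat e_t|\le2M$ and $|C_tg|\le2MP_t|g|$. Hence $|\hat e_t|\le4M\min\{1,\Delta_t\}$. Since $E_t=C_tw-\hat e_tP_t(f-1)$ and $2<p<4$,

$$
|E_t|\le2MP_t|w|+4M\min\{\Delta_t,\Delta_t^2\}\le2MP_t|w|+4M\Delta_t^{p/2}.
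$$

By (16) and Step 3,

$$
\|E_t\|_t\le c_\tau\big(\varepsilon^{1+1/a}+\varepsilon^{p/2}\big),\qquad t\le1-\tau .
$$

Use (15) on the remaining interval, which has length $\tau$. This proves (6) with

$$
\omega(\varepsilon)=\inf_{0<\tau<1/2}\Big\{2M\sqrt\tau+c_\tau\big(\varepsilon^{1/a}+\varepsilon^{p/2-1}\big)\Big\}.
$$

Both exponents are positive for every $\tau$. Thus $\omega$ is nondecreasing and $\omega(0+)=0$. ∎

## Appendix B. Proof of the Lower Bound on $\mu_-$

We use an energy identity for posterior expectations, of the kind developed for log-concave measures by Klartag and Putterman [9]. We apply it only on a short terminal interval, where the posterior is strongly log-concave even if the target is not.

Put $K=1+\kappa$ and $t_0=1-1/(2K)\ge1/2$. Since $\nabla^2r\preceq KI$, the posterior potential at time $t\in[t_0,1)$ has Hessian at least $\big((1-t)^{-1}-K\big)I$. Consequently,

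$$
\nabla^2\psi_t(x)=\frac{\operatorname{Cov}(X_1\mid X_t=x)}{(1-t)^2}-\frac I{1-t}\preceq\frac{K}{1-K(1-t)}\,I\preceq2KI .
$$

Fix $g\in\mathcal D$. Let $G_t=P_tg$, $J(t)=\|\nabla G_t\|_t^2$ and $L_t=L_{\pi_t}$. For $t<1$, the function $G$ is smooth and solves

$$
\partial_tG_t+\tfrac12\Delta G_t+\nabla\psi_t\cdot\nabla G_t=0 .
$$

Differentiating this equation and applying Itô's formula gives

$$
d\,\nabla G_t(X_t)=-\nabla^2\psi_t\,\nabla G_t\,dt+\nabla^2G_t\,dW_t .
$$

The coefficients are bounded, as shown in the proof of Lemma 1. Therefore

$$
J'(t)=\mathbb E\big[\|\nabla^2G_t\|_F^2-2\nabla G_t^\top\nabla^2\psi_t\,\nabla G_t\big].
$$

The potential of $\pi_t$ has Hessian $I/t-\nabla^2\psi_t$. By Bochner's formula, for $t\in[t_0,1)$,

$$
\|L_tG_t\|_t^2=J'(t)+\mathbb E\big[\nabla G_t^\top(I/t+\nabla^2\psi_t)\nabla G_t\big]\le J'(t)+4KJ(t).
$$

Lemma 1 gives $\limsup_{t\uparrow1}J(t)\le\mathcal E(g)$ and $\int_0^1J(t)\,dt=\|g\|^2$. Hence

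$$
\int_{t_0}^1\|L_tG_t\|_t^2\,dt\le\mathcal E(g)+4K\|g\|^2. \tag{18}
$$

Now let $\phi\in\mathcal D$. Polarizing (4) and integrating by parts gives

$$
\langle\phi,g\rangle=\langle P_{t_0}\phi,G_{t_0}\rangle_{t_0}+\int_{t_0}^1\langle P_t\phi,L_tG_t\rangle_t\,dt .
$$

By (4), the function $t\mapsto\|P_t\phi\|_t$ is nondecreasing, so

$$
\frac1{2K}\|P_{t_0}\phi\|_{t_0}^2\le\int_{t_0}^1\|P_t\phi\|_t^2\,dt\le\langle\phi,S\phi\rangle .
$$

Cauchy–Schwarz and (18) now give

$$
\langle\phi,g\rangle^2
\le\langle\phi,S\phi\rangle\Big(\sqrt{2K}\,\|g\|+\sqrt{\mathcal E(g)+4K\|g\|^2}\Big)^2
\le\langle\phi,S\phi\rangle\Big(2+\frac{12K}\lambda\Big)\mathcal E(g).
$$

By density, this holds for all $\phi\in L_0^2$ and all mean-zero $g$ in the domain of $L$. Take $g=L^{-1}\phi$. Then $\langle\phi,g\rangle=\mathcal E(g)=\langle\phi,L^{-1}\phi\rangle$, and therefore

$$
\mathcal Q(\phi)\ge\frac{\lambda}{2\lambda+12K}.
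$$

The right side is less than $1$, so it is also a lower bound on $\mu_-$. ∎
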